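# High-Gain Probing for Cost-Only Learning of Linear Quadratic Regulators with $n^{5/4}\sqrt T$ Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Linear Quadratic Regulator (LQR) can be tuned with $\sqrt T$ regret by a learner that sees only its costs. We ask how much is lost by never seeing the state. For $n$ states, Gaussian noise and a bounded number of inputs, we show that the minimax regret is $\widetilde\Theta(n^{5/4}\sqrt T)$ once $T$ exceeds a polynomial in $n$. With state observations the rate is $\widetilde\Theta(\sqrt{nT})$. Our algorithm occasionally applies a gain of size $n^{1/4}$, which turns the input penalty into a sensor. In contrast, every cost-only learner confined to small gain perturbations has worst-case regret $\widetilde\Omega(n^{3/2}\sqrt T)$.

## 1 Introduction

In online LQR, a learner controls an unknown system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\ u_t\in\mathbb R^m,$$
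under quadratic costs. When states are observed, $\sqrt T$ regret is achievable [1, 5, 12], and Simchowitz and Foster [14] identified the optimal rate as $\widetilde\Theta(m\sqrt{nT})$.

Cassel and Koren [4] obtained $\sqrt T$ regret with a policy gradient method that needs much less information. The state passes through the feedback law $u_t=K_tx_t$, but the rule that selects $K_t$ sees only past costs. Their bound contains the factor $mn^{3/2}$, multiplied by problem parameters that themselves grow polynomially with $n$. What is the best that *any* learner can do with this information?

A natural guess is $mn^{3/2}\sqrt T$. The gain has $mn$ entries and the cost fluctuates by about $\sqrt n$, so this is the rate suggested by bandit optimization of a generic noisy quadratic [13]. Our main result is that the correct exponent of $n$ is $5/4$. For bounded $m$, the picture is as follows.

| Learner | Worst-case regret, up to logarithms | Source |
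|---|---|---|
| Sees the state | $n^{1/2}\sqrt T$ | [14] |
| Sees only costs | $n^{5/4}\sqrt T$ | Theorems 1 and 2 |
| Sees only costs, uses small perturbations | at least $n^{3/2}\sqrt T$ | Theorem 3 |

The guess fails because the gain also determines what the cost measures. A rank-one gain of size $L$ in direction $a$ adds a term $L^2(a^\top x_t)^2$ to the cost. At $L=n^{1/4}$ this term is as large as the background fluctuation, so one direction of the state can be read for regret $\sqrt n$. We show that $O(N)$ readings determine an entry of the natural policy gradient with squared error $O(1/N)$. Balancing $mnN\sqrt n$ against $Tmn/N$ gives $mn^{5/4}\sqrt T$.

The lower bound must cover learners that switch gains every round, destabilize the system, or store past signals in the hidden state. We simulate the costs from occasional exact disclosures of part of the state. The simulation keeps the hidden state conditionally Gaussian, which lets us bound the information gained per unit of regret.

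Our upper and lower bounds differ by a factor $m\sqrt{\log T}$, so we do not determine the optimal dependence on $m$. Unlike the method of [4], our algorithm uses the cost matrices and fits a rough model in order to aim its probes.

**Related work.** The sample complexity of derivative-free policy search in LQR is studied in [6, 10, 11]. Tu and Recht [16] prove dimension gaps between particular model-free and model-based methods, whereas our lower bound applies to every cost-only learner. In bandit control [3, 15] the cost function is hidden, but states or linear outputs are observed. Han, Kostina and Hassibi [8] restrict information in another way, by compressing estimates of the dynamics.

Several of our tools are borrowed. Holding a controller until it mixes and recording one cost follows [4]. The last update is Hewer's Newton step [9], applied in the manner of a classical one-step estimator. Aiming exploration with a rough model appears in [17]. Van Trees regret bounds for LQR are due to Ziemann and Sandberg [18], and bounding the Fisher trace of a restricted observation follows Barnes, Han and Özgür [2]. The erasure decomposition is Doeblin's minorization, and Theorem 3 uses Stein's integration by parts.

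## 2 Preliminaries

### 2.1 Setup: Learning from Costs

Let $m\le n$, and let $x_1,w_1,w_2,\dots$ be independent $\mathcal N(0,I_n)$ vectors. The cost in round $t$ is $c_t=x_t^\top Qx_t+u_t^\top Ru_t$. A *cost-only learner* selects $K_t\in\mathbb R^{m\times n}$ from $c_1,\dots,c_{t-1}$ and a random seed, and the input is $u_t=K_tx_t$.

For a stabilizing gain $K$, write $M_K=A+BK$ and
$$P_K=\sum_{k\ge0}(M_K^\top)^k(Q+K^\top RK)M_K^k,\qquad \Sigma_K=\sum_{k\ge0}M_K^k(M_K^\top)^k .$$
The average cost is $J(K)=\operatorname{Tr}P_K$, with minimizer $K_\star$ and minimum $J_\star$. The regret is $\mathrm{Reg}_T=\sum_{t\le T}(c_t-J_\star)$.

For $\psi\ge2$, the class $\mathcal C_\psi$ consists of systems together with a stabilizing gain $K_0$ such that
$$\psi^{-1}I\preceq Q,R\preceq I,\qquad \|A\|\le\psi,\qquad \psi^{-1}\le\|B\|\le\psi,\qquad \|P_{K_0}\|\le\psi .$$
These are operator norms, so $\psi$ hides no dimension factors. The learner knows $Q,R,K_0,\psi,T$, but not $A,B$.

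Constants $C$ depend only on $\psi$ and may change between occurrences. Coordinate vectors are denoted $\mathbf e_i$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $CT^{-12}$.

### 2.2 Fisher Information

The *information* in an observation with density $p_\theta$ is the Fisher trace $\mathcal I(\theta)=\mathbb E\|\nabla_\theta\log p_\theta\|^2$. Conditional informations add over successive observations. If the observation is a $\theta$-independent function of some complete data, its score is the conditional expectation of the complete-data score.

The following is the multivariate van Trees inequality with a product squared-cosine prior.

**Lemma 1** ([7]). *Let $\theta\in[-\epsilon/\sqrt d,\epsilon/\sqrt d]^d$. Suppose $p_\theta$ is absolutely continuous in each coordinate of $\theta$, its score is centered, and $\mathcal I(\theta)\le d^2/\epsilon^2$ throughout the cube. Then every estimator satisfies*
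$$\sup_\theta\mathbb E\|\hat\theta-\theta\|^2\ge\frac{\epsilon^2}{1+\pi^2}>\frac{\epsilon^2}{11}.$$

### 2.3 Background on LQR

Define $H_K=R+B^\top P_KB$ and $E_K=RK+B^\top P_KM_K$. Up to a factor of two, $E_K$ is the natural policy gradient. It is standard that $E_{K_\star}=0$ and $P_{K_\star}\preceq P_K$. For stabilizing gains $K$ and $K'=K+\Delta$, subtracting the two Lyapunov equations gives the cost difference identity (see [6])
$$P_{K'}-P_K=\sum_{k\ge0}(M_{K'}^\top)^k\big(\Delta^\top E_K+E_K^\top\Delta+\Delta^\top H_K\Delta\big)M_{K'}^k. \tag{1}$$

Call $(A,B,K)$ *regular* if $\|A\|,\|B\|\le2\psi$ and $K$ is stabilizing with $\|P_K\|\le4\psi$. The next lemma is proved in Appendix A.

**Lemma 2** (regularity). *There is $\gamma<1$, depending only on $\psi$, such that the following hold for every regular triple.*

1. *Within operator-norm distance $1/C$ of the triple, $\|K\|\le C$ and $\|M_K^k\|\le C\gamma^k$. In this neighborhood $P,\Sigma,H,E$ and their first two derivatives in $(A,B,K)$ are bounded by $C$ in operator norm.*
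2. *$\|K-K_\star\|_F\le C\|E_K\|_F$.*
3. *Any learner satisfies*
$$\mathbb E\sum_{t=a}^b(c_t-J_\star)\le C\,\mathbb E\|x_a\|^2+C\sum_{t=a}^b\mathbb E\|(K_t-K_\star)x_t\|^2 .$$

## 3 Algorithm and Overview of Analysis

Let $\tau=\lceil 20\log T/\log(1/\gamma)\rceil$. A *trial* at $K$ plays $K$ for $\tau$ rounds, then $K+U$ for one round, then $K+V$ for one round, and returns the last cost. Here $U$ and $V$ have rank at most one, with $\|U\|\le C$ and $\|V\|\le Cn^{1/4}$. The perturbation $U$ excites the system, and $V$ reads its response.

A trial is *ideal* if the state to which $K+U$ is applied is a fresh draw from $\mathcal N(0,\Sigma_K)$.

> **Algorithm 1: High-Gain Probing**
>
> Set $\delta=T^{-1/8}$ and $N=\lceil n^{-1/4}\sqrt T\rceil$.
>
> 1. **Pilot.** Use trials at $K_0$ to fit a model $(\hat A,\hat B)$ to accuracy $C\delta$ (Section 4.2). Let $\bar K$ be its optimal gain, and let $\hat H$ be $H_{\bar K}$ computed in this model.
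> 2. **Measure.** Use $CmnN$ trials at $\bar K$ to form an estimate $\tilde E$ of the true $E_{\bar K}$ (Section 4.3).
> 3. **Commit.** Play $K^+=\bar K-\hat H^{-1}\tilde E$ for the remaining rounds.
>
> **Safeguard.** If a cost exceeds $T^3$, or the next gain is undefined or has norm above $T$, play $K_0$ from then on.

**Theorem 1** (upper bound). *If $T\ge Cn^{30}$, then on every instance in $\mathcal C_\psi$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Reg}_T\le C\,m\,n^{5/4}\sqrt T .$$

We have not optimized the threshold on $T$. In the next two theorems, which are proved in Section 5, $C$ is universal.

**Theorem 2** (lower bound). *Let $n\ge\max\{C,8m\}$ and $T\ge n^{5/2}$. For every cost-only learner there is an instance in $\mathcal C_2$ with*
$$\mathbb E\,\mathrm{Reg}_T\ge C^{-1}n^{5/4}\sqrt{T/\log T}.$$

**Theorem 3** (small perturbations). *Let $n\ge C$, $m\le\sqrt n$ and $m^2n^3\le T\le e^{\sqrt n}$. For every cost-only learner that always keeps $\|K_t-K_0\|\le1/2$, there is an instance in $\mathcal C_2$ with $\|K_\star-K_0\|_F\le1/4$ and*
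$$\mathbb E\,\mathrm{Reg}_T\ge C^{-1}m\,n^{3/2}\sqrt{T/\log T}.$$

We derive Theorem 1 from four lemmas, all of which assume $T\ge Cn^{30}$. The first, proved in Appendix A, accounts for mixing and for the price of a trial.

**Lemma 3** (exploration cost). *Let $(A,B,K)$ be regular. Run a prescribed list of $1\le k\le T$ trials at $K$, starting from a fixed state $x$ with $\|x\|\le T$.*

1. *The outputs can be coupled to agree w.o.p. with those of independent ideal trials.*
2. *The expected regret is at most $C\|x\|^2+Ck\sqrt n\,(1+\tau\|K-K_\star\|_F^2)$.*
3. *The final state $x'$ has $\mathbb E\|x'\|^2\le Cn^{3/2}$. W.o.p., $\|x'\|\le T$ and no cost exceeds $T^3$.*

Replacing $(A,B)$ by $(-A,-B)$ changes none of $P_K,\Sigma_K,H_K,E_K$, nor the output law of an ideal trial. It therefore suffices to identify the system up to this sign.

**Lemma 4** (pilot). *Using $Cmn^7\delta^{-2}\log T$ trials, the pilot produces $\hat A,\hat B$ and unit vectors $h,g_0$ such that w.o.p., after possibly changing the sign of $(A,B)$,*
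$$\|\hat A-A\|+\|\hat B-B\|\le C\delta,\qquad h^\top Bg_0\ge\frac1{2\psi},\qquad \|P_{\bar K}\|\le3\psi,\qquad \|E_{\bar K}\|\le C_1\delta,$$
*where $C_1$ depends only on $\psi$.*

Say that the pilot *succeeds* if these conclusions hold and its initial and final states have norm at most $T$. The next lemma is the main step. Each entry of the gradient needs only $O(N)$ trials, whatever the dimension.

**Lemma 5** (gradient estimation error). *Conditionally on any successful pilot history, $\|\tilde E\|\le C_1\delta$ and*
$$\mathbb E\|\tilde E-E_{\bar K}\|_F^2\le Cmn\,(N^{-1}+\delta^4).$$

**Lemma 6** (exploitation). *After a successful pilot, $(A,B,K^+)$ is regular and*
$$\|K^+-K_\star\|_F^2\le C\|\tilde E-E_{\bar K}\|_F^2+Cm\delta^4 .$$

Lemmas 4–6 are proved in Section 4.

**Proof of Theorem 1.** The first two phases fit within $T$ rounds. We first ignore the safeguard, and count the last two phases only when the pilot succeeds.

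By Lemma 2, $\|K_0-K_\star\|_F^2\le Cm$ and $\|\bar K-K_\star\|_F^2\le Cm\delta^2$. The same lemma bounds the regret of committing from a state $x'$ by $C\|x'\|^2+CT\|K^+-K_\star\|_F^2$. The starting states of the three phases contribute $Cn^{3/2}$ in total. By Lemmas 3–6, their remaining contributions are at most
$$Cm^2n^{15/2}T^{1/4}\log^2T,\qquad CmnN\sqrt n\,(1+\tau m\delta^2),\qquad CTmn\,(N^{-1}+\delta^4).$$
Each is at most $Cmn^{5/4}\sqrt T$.

W.o.p. the pilot succeeds and the safeguard is never triggered. This follows from Lemmas 3 and 4, and from Gaussian tails in the last phase. It remains to bound the cost on the complementary event.

Put $w_0=x_1$. We have $\|x_{t+1}\|\le C\sqrt{c_t}+\|w_t\|$, all gains played have norm at most $T$, and $K_0$ is stabilizing. Hence every cost of the safeguarded algorithm is at most $CT^2(T^3+\max_t\|w_t\|^2)$. The total cost thus has $L^2$ norm at most $CT^6$. By Cauchy–Schwarz, the exceptional event contributes at most $C$. ∎

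## 4 Estimation Analysis

We first identify the quantities that trials measure with dimension-free variance. We then express the model and the gradient in terms of them.

### 4.1 Reading the State through the Input Penalty

Fix a regular triple, drop the subscript $K$, and write $p\vee q=pq^\top+qp^\top$.

**Lemma 7** (readings). *Let $a,a',v\in\mathbb R^n$ and $g,g'\in\mathbb R^m$ have norm at most $C$. For any integer $k\ge1$, each of*
$$a^\top\Sigma a',\qquad a^\top(Bg\vee M\Sigma v)a',\qquad a^\top(Bg\vee Bg')a' \tag{2}$$
*can be estimated from $Ck$ prescribed ideal trials with root mean square (RMS) error $C/\sqrt k$. If $k\ge\log T$, the error is at most $C\sqrt{\log T/k}$ except with probability $T^{-13}$.*

**Proof.** An ideal trial returns $x^\top(Q+(K+V)^\top R(K+V))x$, where $x\sim\mathcal N(0,\Gamma_U)$ and
$$\Gamma_U=(M+BU)\Sigma(M+BU)^\top+I .$$
Run three trials with the same $U$, taking $V=\pm n^{1/4}R^{-1/2}\mathbf e_1a^\top$ and $V=0$. Call the outputs $c^+,c^-,c^0$. Then
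$$Y=\frac{c^++c^--2c^0}{2\sqrt n}\qquad\text{has}\qquad \mathbb EY=a^\top\Gamma_Ua .$$
Each output is a quadratic form in a standard Gaussian vector, with a matrix of Frobenius norm at most $C\sqrt n$. Thus $Y-\mathbb EY$ has sub-exponential norm at most $C$. The average of $k$ copies satisfies both error bounds, the second by Bernstein's inequality.

Next, $\Gamma_0=\Sigma$ and
$$\Gamma_{\pm gv^\top}=\Sigma\pm Bg\vee M\Sigma v+\tfrac12(v^\top\Sigma v)\,Bg\vee Bg .$$
Take odd and even parts and polarize in $a$. For the even part, also set $v=\mathbf e_1$ and polarize in $g$. This yields the quantities in (2), with the last multiplied by $\Sigma_{11}$. Since $\Sigma_{11}\ge1$, we divide by its estimate clipped below at $1$, which preserves the error bounds. ∎

To remove the products in (2), suppose $h,g_0$ are unit vectors with $\beta:=h^\top Bg_0\ge1/(2\psi)$, and put $b=Bg_0$. For every vector $r$, direct expansion gives
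$$\beta=\sqrt{\tfrac12h^\top(b\vee b)h},\qquad b=\frac{(b\vee b)h}{2\beta},\qquad r=\frac{(b\vee r)h}{\beta}-\frac{h^\top(b\vee r)h}{2\beta^2}\,b. \tag{3}$$
For $r=Bg$ or $r=M\Sigma v$, this expresses $a^\top r$ as a function of four quantities of type (2). The function is $C$-Lipschitz once we clip $h^\top(b\vee b)h$ to $[1/(2\psi^2),C]$ and the other three to $[-C,C]$. Consequently,
$$a^\top Bg\ \text{ and }\ a^\top M\Sigma v\ \text{ can be estimated with RMS error } C/\sqrt k\ \text{ from } Ck \text{ ideal trials.} \tag{4}$$

### 4.2 Proof of Lemma 4

At $K_0$, estimate (2) for every choice of coordinate vectors, with $k=\lceil Cn^4\delta^{-2}\log T\rceil$. There are at most $3mn^3$ choices. By Lemmas 3 and 7, w.o.p. all errors are at most $\delta/n^2$. Extend the estimates multilinearly. Unit vectors have $\ell_1$ norm at most $\sqrt n$, so the extensions have error at most $\delta$ on all unit arguments simultaneously.

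We also obtain $BB^\top=\frac12\sum_iB\mathbf e_i\vee B\mathbf e_i$ to operator-norm accuracy $\delta$. Let $h$ be a top unit eigenvector of its symmetrized estimate. Let $g_0$ maximize, over unit vectors, the estimate of the quadratic form $g\mapsto(h^\top Bg)^2$. Then
$$(h^\top Bg_0)^2\ge\|B\|^2-4\delta\ge\frac1{4\psi^2}.$$
Fix the sign of $(A,B)$ so that $h^\top Bg_0>0$.

Substituting the estimates in (3) gives linear maps $\hat B$ and $\hat Z$ within $C\delta$ of $B$ and $M_{K_0}\Sigma_{K_0}$. Let $\hat\Sigma_0$ be the estimate of $\Sigma_{K_0}\succeq I$. Then $\hat A=\hat Z\hat\Sigma_0^{-1}-\hat BK_0$ is within $C\delta$ of $A$.

Use hats for quantities computed in the fitted model. Lemma 2 and optimality give $\|\hat P_{\bar K}\|\le\|\hat P_{K_0}\|\le2\psi$ and $\hat E_{\bar K}=0$. Applying Lemma 2 at the regular triple $(\hat A,\hat B,\bar K)$ proves the last two claims. ∎

### 4.3 Proof of Lemma 5

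All quantities now refer to the gain $\bar K$. With $\bar Q=Q+\bar K^\top R\bar K$,
$$E_{ij}=(R\bar K)_{ij}+\sum_{k\ge0}\mathbf e_i^\top B^\top(M^\top)^k\bar QM^{k+1}\mathbf e_j .$$
Expand this function of $(B,M)$ around $(\hat B,\hat M)$, where it vanishes. The $k$th summand has $2k+2$ unknown factors, so Lemma 2 gives
$$E_{ij}=\sum_{k\ge0}\sum_{l=1}^{2k+2}\alpha_{kl}\,a_{kl}^\top D_{kl}v_{kl}+O(\delta^2),\qquad |\alpha_{kl}|\le C\gamma^{2k}. \tag{5}$$
Each $D_{kl}$ is either $B-\hat B$ or $M-\hat M$. The weights $\alpha_{kl}$ and unit vectors $a_{kl},v_{kl}$ are computable from the fitted model.

Terms involving $B-\hat B$ are estimated by (4). For the others, put $v'=\hat\Sigma^{-1}v$. Since $\|\Sigma v'-v\|\le C\delta$,
$$a^\top(M-\hat M)v=a^\top M\Sigma v'-(\hat M^\top a)^\top\Sigma v'+O(\delta^2).$$
The two terms on the right are estimated by (4) and Lemma 7.

Use sample size $\lfloor N\gamma^k\rfloor$ for each term at level $k$, and estimate the term by zero if this number is zero. In either case its RMS error is at most $C((N\gamma^k)^{-1/2}+\delta^2)$. The number of trials for one entry is at most $C\sum_k(2k+2)N\gamma^k\le CN$. By the triangle inequality in $L^2$, the resulting estimate of $E_{ij}$ has RMS error at most
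$$C\sum_{k\ge0}(2k+2)\gamma^{2k}\big((N\gamma^k)^{-1/2}+\delta^2\big)+C\delta^2\le C(N^{-1/2}+\delta^2).$$

Let $\tilde E$ be the Frobenius projection of the estimated matrix onto $\{X:\|X\|\le C_1\delta\}$. This convex set contains $E$, so projection does not increase the error. Finally, the list of trials is fixed by the pilot. By Lemma 3, replacing ideal trials with actual ones adds at most $Cm\delta^2T^{-12}$ to the mean square error. ∎

### 4.4 Proof of Lemma 6

The step $\Delta=-\hat H^{-1}\tilde E$ has norm at most $C\delta$, so $(A,B,K^+)$ is regular. By (1), $\|P_{K^+}-P_{\bar K}\|\le C\delta^2$. The definition of $E$ gives
$$E_{K^+}=(E_{\bar K}-\tilde E)+(I-H_{\bar K}\hat H^{-1})\tilde E+B^\top(P_{K^+}-P_{\bar K})M_{K^+}.$$
The last two terms have rank at most $m$ and operator norm at most $C\delta^2$. Lemma 2(2) completes the proof. ∎

## 5 Lower Bound Analysis

Both lower bounds use one family of systems. We show that low regret on this family yields an accurate estimator while using little input energy. We then bound the information that this energy can produce. Constants in this section are universal.

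Write $x=(y,z)\in\mathbb R^m\times\mathbb R^p$ with $p=n-m$, and take
$$A=\begin{pmatrix}0&\Theta\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}I\\0\end{pmatrix},\qquad Q=I,\quad R=I,\quad K_0=0 .$$
The matrix $\Theta$ has $d$ free entries in $[-\epsilon/\sqrt d,\epsilon/\sqrt d]$, where $\epsilon\le1/2$, and its other entries are zero. Since $P_{K_0}=I+A^\top A$, these instances belong to $\mathcal C_2$. Writing $K_t=(F_t,G_t)$, the dynamics are
$$u_t=F_ty_t+G_tz_t,\qquad y_{t+1}=u_t+\Theta z_t+\omega_t,$$
where the $z_t$ and $\omega_t$ are independent standard Gaussian vectors.

**Lemma 8** (regret to estimation). *Let $T\ge1000$ and suppose $\mathbb E\,\mathrm{Reg}_T\le T\epsilon^2/1000$ at $\Theta$. Let $\hat\Theta$ be the projection of $-\frac2T\sum_tG_t$ onto the parameter cube. Then*
$$\sum_t\mathbb E\|u_t\|^2\le T\epsilon^2,\qquad \mathbb E\|\hat\Theta-\Theta\|_F^2\le\epsilon^2/60 .$$

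**Proof.** The identity $\|u\|^2+\|u+\Theta z\|^2=2\|u+\Theta z/2\|^2+\|\Theta z\|^2/2$ shows that $K_\star=(0,-\Theta/2)$, that $J_\star=n+\|\Theta\|_F^2/2$, and that
$$\mathbb E\,\mathrm{Reg}_T=2\sum_{t<T}\mathbb E\|u_t+\Theta z_t/2\|^2+\mathbb E\|u_T\|^2-\|\Theta\|_F^2/2 .$$
Therefore
$$\sum_{t\le T}\mathbb E\|u_t+\Theta z_t/2\|^2\le2\,\mathbb E\,\mathrm{Reg}_T+2\epsilon^2\le T\epsilon^2/250,$$
which implies the first claim. Since $z_t$ is independent of $(K_t,y_t)$, the $t$th summand is at least $\mathbb E\|G_t+\Theta/2\|_F^2$. Jensen's inequality gives the second claim. ∎

### 5.1 Simulating Costs by Erasures

For Theorem 2, all $d=mp$ entries of $\Theta$ are free.

Choose a subspace of $\mathbb R^p$ of dimension $2m+1$ that contains the rows of $G_t$ and $\Theta$, and let $\Pi_t$ project onto it. Define three signals,
$$s_t^1=\|y_t\|^2,\qquad s_t^2=\|u_t\|^2,\qquad s_t^3=\|\Pi_tz_t\|^2 .$$
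The cost is their sum plus $\|z_t-\Pi_tz_t\|^2$. This last term is independent of the past and of $(y_t,\Pi_tz_t,\omega_t)$, and it affects the future only through $c_t$. We may therefore generate $c_t$ by adding an independent $\chi^2_q$ variable to each signal and summing, where $q=(n-3m-1)/3\ge n/6$. The density $f$ of this gamma distribution is unimodal, with $\|f\|_\infty\le C/\sqrt n$.

Given a level $S\ge0$, put $\rho(S)=\min\{1,S\|f\|_\infty\}$. There are densities $f^\circ$ and $f_s$ such that
$$f(\cdot-s)=(1-\rho(S))f^\circ+\rho(S)f_s\qquad(0\le s\le S). \tag{6}$$
Indeed, each superlevel set of $f$ is an interval, which loses length at most $S$ on passing to $\inf_{0\le s\le S}f(\cdot-s)$. This infimum thus has mass at least $1-\rho(S)$, and we normalize it to obtain $f^\circ$. The case $\rho(S)=1$ is trivial. For $s>S$, define $f_s$ arbitrarily.

**The experiment.** An observer feeds simulated costs to the learner and keeps a record $\mathcal H_t$ of all its observations and random draws. Initially it knows $y_1$ and the learner's seed. In round $t$ it selects levels $S_t^i$ from $\mathcal H_{t-1}$ and tosses three independent coins with head probabilities $\rho(S_t^i)$. Heads disclose the following.

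- Coin 1 discloses $y_t$.
- Coin 2 discloses $y_t,\ s_t^3,\ y_{t+1}$ and $G_tz_t$.
- Coin 3 discloses $y_t,\ s_t^3$ and $y_{t+1}$.

If coin $i$ shows heads, the observer knows $s_t^i$ and samples from $f_{s_t^i}$. Otherwise it samples from $f^\circ$. In both cases it uses (6) at level $S_t^i$. The simulated cost is the sum of the three samples.

**Gaussian structure.** Let $t_0\le t$ be the last index for which $y_{t_0}$ is recorded in $\mathcal H_{t-1}$. Nothing in that record depends on $(z_s,\omega_s)_{s\ge t_0}$, so these vectors are still independent and standard given $\mathcal H_{t-1}$. Moreover,
$$y_t=\bar y_t+\sum_{s=t_0}^{t-1}(L_s\omega_s+D_sz_s),\qquad L_s=F_{t-1}\cdots F_{s+1},\quad D_s=L_s(G_s+\Theta), \tag{7}$$
where $\bar y_t$ is known and $L_{t-1}=I$. Put
$$X_t=\|u_t\|^2+\mathbf 1\{t_0<t\}\|u_{t-1}\|^2 .$$
Given $\mathcal H_{t-1}$, each of $s_t^1,s_t^2,s_t^3,X_t$ is the squared norm of a Gaussian vector.

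Let $\mu_t^i$ and $\mathcal E_t$ be the conditional means of $s_t^i$ and $X_t$ computed as if $\Theta=0$. The observer knows these numbers, and they are within a factor $4$ of the true conditional means. For $s_t^3$ both means equal $2m+1$. The other three vectors are known affine functions of the pairs $(z_s,\omega_s+\Theta z_s)$, whose covariance lies between $I/4$ and $4I$.

We set
$$S_t^i=32\mu_t^i\log T,\qquad\lambda=\frac{\log T}{\sqrt n},$$
so that coin $i$ shows heads with probability at most $C\lambda\mu_t^i$. The observer stops before round $t$ if $\sum_{s\le t}\mathcal E_s>1600T\epsilon^2$.

**Lemma 9** (simulation accuracy). *Under the hypothesis of Lemma 8, and for $T\ge C$, the observer has an estimator of $\Theta$ with mean square error at most $\epsilon^2/12$.*

**Lemma 10** (information per round). *Given $\mathcal H_{t-1}$, the information in round $t$ is at most $C\lambda m^2(\mathcal E_t+\epsilon^2)$.*

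**Proof of Theorem 2.** By Lemma 10 and the stopping rule, the total information is at most $C\lambda m^2T\epsilon^2$ at every $\Theta$. Take
$$\epsilon^2=\frac{n^{5/4}}{C_2\sqrt{T\log T}}$$
with $C_2$ sufficiently large. Then $\epsilon\le1/2$, and the information is at most $m^2p^2/\epsilon^2=d^2/\epsilon^2$.

The $\Theta$-dependent factors of the likelihood are the Gaussian and Gaussian-mixture densities described in Section 5.3. They are smooth along each coordinate of $\Theta$ and have conditionally centered scores, so Lemma 1 applies. If the regret were at most $T\epsilon^2/1000$ throughout the cube, Lemma 9 would contradict it. ∎

### 5.2 Proof of Lemma 9

Consider the experiment without stopping, and let $\mathcal B$ be the event that $s_t^i>S_t^i$ for some $t,i$. A nonzero Gaussian vector $Z$, centered or not, satisfies
$$\mathbb E\exp\Big(\frac{\|Z\|^2}{4\,\mathbb E\|Z\|^2}\Big)\le2,\qquad \mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2 .$$
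Each level is at least $8\log T$ times the true conditional mean of its signal. The first inequality therefore gives $\mathbb P(\mathcal B)\le6/T$.

As long as no signal exceeds its level, (6) shows that the simulated cost has the correct law, conditionally on the record and the hidden variables. We can thus couple the simulated and real interactions to have the same gains and inputs outside $\mathcal B$. By Lemma 8, in the simulation,
$$\mathbb E\Big[\mathbf 1_{\mathcal B^c}\sum_tX_t\Big]\le2T\epsilon^2,\qquad \mathbb E\big[\mathbf 1_{\mathcal B^c}\|\hat\Theta-\Theta\|_F^2\big]\le\epsilon^2/60 .$$

By Doob's inequality, the martingale $\mathbb P(\mathcal B\mid\mathcal H_{t-1})$ ever exceeds $1/12$ with probability at most $72/T$. Whenever it is at most $1/12$, Cauchy–Schwarz and the fourth moment bound give
$$\mathbb E[X_t\mathbf 1_{\mathcal B}\mid\mathcal H_{t-1}]\le\tfrac12\mathbb E[X_t\mid\mathcal H_{t-1}],\qquad\text{so}\qquad \mathcal E_t\le8\,\mathbb E[X_t\mathbf 1_{\mathcal B^c}\mid\mathcal H_{t-1}].$$
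By Markov's inequality, the observer stops with probability at most $1/100+72/T$.

Let it output $0$ if it stops, and $\hat\Theta$ otherwise. The squared error never exceeds $4\epsilon^2$, so the risk is at most
$$\epsilon^2/60+4\epsilon^2(1/100+78/T)\le\epsilon^2/12 .\qquad∎$$

### 5.3 Proof of Lemma 10

Condition on $\mathcal H_{t-1}$. The coins and simulated costs are drawn by rules that do not involve $\Theta$, so they add no information. It remains to treat the disclosure of $y_t$, and then the other disclosures given $y_t$.

**Disclosure of $y_t$.** There is nothing to bound if $t_0=t$. Otherwise let
$$\xi=\mathbb E\|y_t-\omega_{t-1}\|^2=\mathbb E\|u_{t-1}+\Theta z_{t-1}\|^2\le C(\mathcal E_t+\epsilon^2).$$
Since $\mathbb E\|y_t\|^2=m+\xi$, the probability of any heads is at most $C\lambda(m+\xi+\mathcal E_t)$.

Let $\Lambda\succeq I$ be the covariance of $y_t$ in (7). Put $g=\Lambda^{-1/2}(y_t-\bar y_t)$, $\tilde L_s=\Lambda^{-1/2}L_s$ and $\tilde D_s=\Lambda^{-1/2}D_s$. Then $g$ is standard Gaussian and
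$$\sum_s(\tilde L_s\tilde L_s^\top+\tilde D_s\tilde D_s^\top)=I_m. \tag{8}$$
The complete data $(z_s,\omega_s+\Theta z_s)_{t_0\le s<t}$ have score $\sum_s\omega_sz_s^\top$. By Gaussian conditioning, the score of $y_t$ is
$$\sum_s\tilde L_s^\top(gg^\top-I)\tilde D_s .$$
Its $(i,j)$ entry is $\langle gg^\top-I,\mathsf L_i\mathsf D_j^\top\rangle$, where $\mathsf L_i$ has columns $\tilde L_s\mathbf e_i$ and $\mathsf D_j$ has columns $\tilde D_s\mathbf e_j$. By (8), $\|\mathsf L_i\|\le1$, so this entry has variance at most $2\|\mathsf D_j\|_F^2$. Summing over $i,j$, the information is at most
$$2m\sum_s\|\tilde D_s\|_F^2\le2m\min\{m,\xi\}.$$
Multiplying by the probability of disclosure gives at most $C\lambda m^2(\xi+\mathcal E_t)$.

**The remaining observation.** Drop the index $t$ and put $W=G+\Theta$. Given $y_t$, the other disclosures amount to
$$O=(\|\Pi z\|^2,\ Wz+\omega),$$
augmented by $Gz$ if coin 2 shows heads. By rotational invariance, the law of $O$ does not depend on which admissible subspace defines $\Pi$. The law of $(Gz,\|\Pi z\|^2)$ does not involve $\Theta$, and conditionally on it $Wz+\omega$ has a Gaussian-mixture density.

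To differentiate in $\Theta_{ij}$, use the spare dimension to include $\mathbf e_j$ in the subspace. The same $\Pi$ is then admissible along the whole coordinate line. On that line $O$ is a fixed function of $(z,\omega+\Theta z)$, so its score is $\mathbb E[\omega_iz_j\mid O]$.

**Coin 2 shows heads.** Let $\Pi'$ project onto the span of the rows of $G$ and $\Theta$. Negating $(I-\Pi')z$ preserves both $O$ and the law of $(z,\omega)$. The score therefore equals $\mathbb E[\omega_i(\Pi'z)_j\mid O]$. By Jensen's inequality, the information is at most $\mathbb E[\|\omega\|^2\|\Pi'z\|^2]\le2m^2$. This case has probability at most $C\lambda\mathcal E_t$.

**Coin 3 shows heads and coin 2 shows tails.** Work in singular bases of $W$, with nonzero singular values $\sigma_1,\dots,\sigma_r$. Put $\eta=Wz+\omega$. Then $\eta_l=\sigma_lz_l+\omega_l$ for $l\le r$, and $\eta_l=\omega_l$ otherwise.

Let $\mathcal G$ be generated by $\eta$, by $|z_1|,\dots,|z_r|$, and by the vector $(z_{r+1},\dots,z_p)$ up to a global sign. For every admissible $\Pi$, the observation $O$ is $\mathcal G$-measurable. The information is therefore at most $\mathbb E\|\mathbb E[\omega z^\top\mid\mathcal G]\|_F^2$, a quantity that does not depend on the bases.

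Columns $l>r$ of this conditional expectation vanish by symmetry. For $l\le r$,
$$\bar z_l:=\mathbb E[z_l\mid\mathcal G]=|z_l|\tanh(\sigma_l|z_l|\eta_l),\qquad |\bar z_l|\le\sigma_lz_l^2|\eta_l| .$$
The $(k,l)$ entry is $\mathbb E[\omega_k\mid\mathcal G]\,\bar z_l$ if $k\ne l$, and $\eta_l\bar z_l-\sigma_lz_l^2$ if $k=l$. When $\sigma_l\le1$, its second moment is at most $C\sigma_l^2$. When $\sigma_l>1$, Jensen's inequality bounds the second moment by $1\le\sigma_l^2$.

Since $\|G\|_F^2\le\mathcal E_t$, the information is at most $Cm\|W\|_F^2\le Cm(\mathcal E_t+\epsilon^2)$. This case has probability at most $C\lambda m$. Adding the three contributions proves the lemma. ∎

### 5.4 Proof of Theorem 3

Small gains forget the past geometrically fast, which allows us to bound the information in the actual costs directly.

Let only the first $p'=\lfloor p/2\rfloor$ columns of $\Theta$ be free, so that $d=mp'$. In this subsection $z_t,G_t,\Theta$ denote the corresponding blocks. The gain acts on at most $m$ directions among the other $p-p'$ noise coordinates. After a rotation determined by $K_t$, call these coordinates $\zeta_t\in\mathbb R^m$. Then
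$$c_t=s_t+\nu_t,\qquad s_t=\|y_t\|^2+\|u_t\|^2+\|z_t\|^2+\|\zeta_t\|^2 .$$
The $\nu_t$ are i.i.d. $\chi_q^2$ with $q=p-p'-m\ge n/4$. They are independent of the standard Gaussian vector $\xi=(y_1,(z_t,\zeta_t,\omega_t)_t)$.

Let $f$ be the density of $\nu_t$, and define
$$\phi_t=\frac{f'(\nu_t)}{f(\nu_t)}=\frac{q-2-\nu_t}{2\nu_t},\qquad \chi_t=\frac{f''(\nu_t)}{f(\nu_t)}=\phi_t^2-\frac{q-2}{2\nu_t^2}.$$
Both variables are centered, and gamma moments give $\mathbb E\phi_t^2\le C/n$ and $\mathbb E\chi_t^2\le C/n^2$.

**A formula for the score.** Condition on the seed. Fixing the cost sequence fixes the gains, and the density of that sequence is $\mathbb E_\xi\mathcal L$, where $\mathcal L=\prod_tf(c_t-s_t)$. Because $\Theta$ enters only through $\omega_t+\Theta z_t$,
$$\nabla_\Theta\mathbb E_\xi\mathcal L=\sum_t\mathbb E_\xi\big[(\nabla_{\omega_t}\mathcal L)z_t^\top\big].$$
Put $\mathcal T_t=(\|z_t\|^2I-z_tz_t^\top)/(p'-1)$. It satisfies $\mathcal T_tz_t=0$ and $\operatorname{div}\mathcal T_t=-z_t$. Gaussian integration by parts therefore gives $\mathbb E[z_t\varphi(z_t)]=\mathbb E[\mathcal T_t\nabla\varphi(z_t)]$. We apply this to the entries of $\nabla_{\omega_t}\mathcal L$, which is valid because $f$ is $C^2$ on $\mathbb R$ with bounded derivatives.

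With the gains held fixed, define
$$a_{tr}=\nabla_{\omega_t}s_r,\qquad b_{tr}=\mathcal T_t\nabla_{z_t}s_r,\qquad \Xi_{tr}=\nabla_{\omega_t}b_{tr}^\top .$$
The product rule shows that the score is $\mathbb E[\sum_r\Psi_r\mid c_1,\dots,c_T]$, where
$$\Psi_r=\sum_{t\le r}\Big[\chi_ra_{tr}b_{tr}^\top-\phi_r\Xi_{tr}+\phi_r\sum_{t\le k<r}\phi_k\big(a_{tr}b_{tk}^\top+a_{tk}b_{tr}^\top\big)\Big].$$
The coefficients of $\phi_r$ and $\chi_r$ depend only on $\xi,\nu_1,\dots,\nu_{r-1}$. Hence the $\Psi_r$ are martingale differences, and $\mathcal I(\Theta)\le\sum_r\mathbb E\|\Psi_r\|_F^2$.

**Bounding the increments.** Set
$$g_t=\|G_t\|_F+\epsilon,\qquad Y=\max_t(\|y_t\|+\|u_t\|),\qquad Z=\max_t\|\mathcal T_t\|,\qquad \Phi=\max_t|\phi_t| .$$
For $r>t$, the derivative $\partial y_r/\partial\omega_t=F_{r-1}\cdots F_{t+1}$ has norm at most $2^{t+1-r}$. The derivative $\partial y_r/\partial z_t$ is this matrix times $G_t+\Theta$. For $r=t$, we have $a_{tt}=0$, $\Xi_{tt}=0$ and $b_{tt}=2\mathcal T_tG_t^\top u_t$, because $\mathcal T_t$ annihilates the gradient of $\|z_t\|^2$. Thus
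$$\|a_{tr}\|\le C2^{t-r}Y,\qquad \|b_{tr}\|\le C2^{t-r}YZg_t,\qquad \|\Xi_{tr}\|_F\le C2^{t-r}Zg_t .$$
Integrate each $\|\Psi_r\|_F^2$ over $\nu_r$, then apply these bounds and sum the geometric series. This gives
$$\mathcal I(\Theta)\le\frac Cn\,\mathbb E\Big[Z^2\Big(1+\frac{Y^4}n+\Phi^2Y^4\Big)\sum_tg_t^2\Big]. \tag{9}$$

The vectors $y_{t+1}-F_ty_t$ and $u_t-F_ty_t$ are conditionally centered Gaussians in $\mathbb R^m$ with covariance at most $CI$, and $\|F_t\|\le1/2$. Since $m,\log T\le\sqrt n$, Gaussian and chi-square tails give
$$Y^2\le C(m+\log T)\le C\sqrt n,\qquad Z\le C,\qquad \Phi^2\le C\log T/n .$$
By enlarging $C$, the failure probability can be made smaller than any fixed inverse power of $T$. The random variable in (9) has second moment at most a fixed power of $T$, so by Cauchy–Schwarz the failure event contributes at most $1$.

Suppose the regret is at most $T\epsilon^2/1000$ throughout the cube. Lemma 8 gives $\sum_t\mathbb E\|G_t\|_F^2\le\sum_t\mathbb E\|u_t\|^2\le T\epsilon^2$, and hence
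$$\mathcal I(\Theta)\le CT\epsilon^2\log T/n+1 .$$
Take $\epsilon^2=mn^{3/2}/(C_3\sqrt{T\log T})$ with $C_3$ sufficiently large. Then $\epsilon\le1/2$ and $\mathcal I\le d^2/\epsilon^2$, so the estimator in Lemma 8 contradicts Lemma 1. Finally, $\|K_\star-K_0\|_F=\|\Theta\|_F/2\le1/4$. ∎

## A Technical Lemmas

### A.1 Proof of Lemma 2

The inequality $P_K\succeq Q+K^\top RK$ bounds both $\|K\|$ and the condition number of $P_K$. Also,
$$M_K^\top P_KM_K\preceq P_K-Q\preceq\Big(1-\frac1{4\psi^2}\Big)P_K .$$
Every matrix within distance $1/C$ of $M_K$ is therefore a $\gamma$-contraction in the norm $\|P_K^{1/2}\cdot\|$. The series defining $P$ and $\Sigma$ may be differentiated twice term by term, with $k$th terms bounded by $C(k+1)^2\gamma^{2k}$. This proves part 1.

The triple $(A,B,K_\star)$ is regular because $P_{K_\star}\preceq P_K$. Take traces in (1), first with base gain $K_\star$, and then with base gain $K$ and $K'=K_\star$. Completing the square in the second case gives
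$$\psi^{-1}\|K-K_\star\|_F^2\le J(K)-J_\star\le\operatorname{Tr}(\Sigma_{K_\star}E_K^\top H_K^{-1}E_K)\le C\|E_K\|_F^2 .$$
This proves part 2. Part 3 follows by summing the Bellman identity
$$\mathbb E\big[c_t+x_{t+1}^\top P_{K_\star}x_{t+1}\mid x_t,K_t\big]=J_\star+x_t^\top P_{K_\star}x_t+\|H_{K_\star}^{1/2}(K_t-K_\star)x_t\|^2 .\qquad∎$$

### A.2 Proof of Lemma 3

The gains are prescribed, so all states are Gaussian. During the first $\tau$ rounds the covariance has norm at most $C$, and the mean after $s$ steps has norm at most $C\gamma^s\|x\|$.

Since $\gamma^\tau\le T^{-20}$, induction over trials gives $\|\mathbb Ex_tx_t^\top\|\le C$ in the rounds where $K+U$ or $K+V$ is played. In all other rounds after the first $\tau$, it gives $\|\mathbb Ex_tx_t^\top\|\le C\sqrt n$. Part 2 follows from Lemma 2(3) and $\|U\|_F^2+\|V\|_F^2\le C\sqrt n$. Part 3 follows from the same moment bounds and Gaussian tails.

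For part 1, playing $K$ for $\tau$ rounds from a state $x'$ produces a Gaussian vector with mean $M_K^\tau x'$. Its covariance is at least $I$ and does not depend on $x'$. Comparing with a start $x''\sim\mathcal N(0,\Sigma_K)$ bounds its total variation distance from stationarity by
$$\mathbb E_{x''}\|M_K^\tau(x'-x'')\|\le C\gamma^\tau(\|x'\|+\sqrt n).$$
Couple the trials one at a time and sum these errors over at most $T$ trials. The total failure probability is at most $CT^{-12}$. ∎
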